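# Working Set Selection Using Functional Gain and Exchange for LS-SVM

Claude

*Autonomous unpublished manuscript*

***Abstract*—Sequential minimal optimization (SMO) with the functional gain (FG) selection of Bo, Jiao, and Wang converges for the least squares support vector machine (LS-SVM), but its iteration count can grow in proportion to the regularization parameter $C$. We extend the selection by retaining $m$ variables in the subproblem and exchanging at most one of them per iteration. The method is deterministic and reads two kernel columns per iteration. For $\ell$ samples and $m=2r+1\le\ell-2$, it reaches relative objective gap $\epsilon\le1/2$ in $O((\ell+Ct_r)\ln(1/\epsilon)+m\ln m)$ iterations, where $t_r$ is the sum of all but the $r$ largest eigenvalues of the kernel matrix. This is the case $p=2$ of a family of rules and bounds indexed by $2\le p\le\infty$. The case $p=2$ matches the rate known for randomized determinantal sampling, and on some problems the bound for $p=\infty$ is smaller by a factor of order $\ell$. For every spectrum, we also prove a fixed-accuracy lower bound of the same form, with a logarithmically larger $r$, for all selection rules that solve their subproblems exactly.**

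***Index Terms*—Convergence rate, least squares support vector machine (LS-SVM), sequential minimal optimization (SMO), working set selection.**

## I. Introduction

The least squares support vector machine (LS-SVM) [1] fits a kernel classifier or regressor under the squared loss. Its dual is a quadratic program with one equality constraint and matrix $K+I/C$, where $K$ is the $\ell\times\ell$ kernel matrix. When $K$ cannot be stored, a natural measure of cost is the number of kernel columns evaluated.

Keerthi and Shevade [2] solved the dual by sequential minimal optimization (SMO) with the maximum violating pair (MVP). Following [3] and [4], Bo, Jiao, and Wang [5] introduced working set selection using functional gain (FGWSS). They showed that it gains at least as much as MVP at the same point and that it converges, without giving a rate. Ramesh *et al.* [6] proved a linear rate for MVP through strong convexity in the 1-norm. FGWSS inherits this rate, which gives $O(\ell(1+C)\ln(1/\epsilon))$ iterations for a bounded kernel, however close $K$ is to low rank. Bo and Sminchisescu [7] built larger working sets greedily for Gaussian process regression.

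Bounds that discard the large eigenvalues have been obtained by randomization, for problems without the equality constraint. Rodomanov and Kropotov [8] and Mutný *et al.* [9] sampled working sets according to determinants. Lok and Rebrova [10] kept a fixed random pivot set in every subproblem. Dereziński *et al.* [11] obtained an accelerated rate after a random transformation of the whole matrix. Simply choosing the pivots greedily can fail, because outliers attract them [12].

This letter strengthens the convergence theorem of [5] by giving FGWSS a small, changing set of retained variables. Theorem 2 is the main result. It bounds the rate by the $p$-norm of the distances from the samples to the best low-dimensional affine subspace. For $p=2$, it gives the rate of determinantal sampling with certainty. To our knowledge, no such bound has been published for a deterministic greedy working set selection. For $p=\infty$, it can be polynomially smaller than the bounds of [6] and [8]–[11] simultaneously. Theorem 3 is a lower bound for exact steps on working sets of a given size. It shows that some change to FGWSS is necessary, since no method using exact steps on pairs can attain our rate. Theorem 4 adds acceleration when a bound on the eigenvalue tail is known.

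Several ingredients come from earlier work. Reoptimizing a retained set is the subspace constraint of [10]. Exchanges of kernel centers appear in [13], and exchanges that increase a volume appear, for example, in [14]. Geometric means of successive distances are used to analyze greedy algorithms in [15] and [16]. Lemma 2 is a version of the known guarantee for greedy volume maximization [17], [18]. The acceleration combines inexact Chebyshev iteration [19] with proximal regularization as in [20]. What we add is an entry and exit rule weighted by visit counts, together with its amortized analysis.

## II. Working Set Selection Using FG and Exchange

Let $K$ be positive semidefinite, let $\mathbf y\in\mathbb R^\ell$ be the targets, and let $C>0$. Put $H=K+I/C$ and $Z=\{\mathbf z\in\mathbb R^\ell:\sum_i z_i=0\}$. The dual problem is

$$\max_{\boldsymbol\alpha\in Z}\ D(\boldsymbol\alpha)=-\tfrac12\boldsymbol\alpha^TH\boldsymbol\alpha+\mathbf y^T\boldsymbol\alpha.\tag{1}$$

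Write $\boldsymbol\alpha^*$ for its solution, $\mathbf F=\mathbf y-H\boldsymbol\alpha$ for the residual, and $\|\mathbf z\|_H^2=\mathbf z^TH\mathbf z$. The objective gap is

$$G(\boldsymbol\alpha)=D(\boldsymbol\alpha^*)-D(\boldsymbol\alpha)=\tfrac12\|\boldsymbol\alpha-\boldsymbol\alpha^*\|_H^2.\tag{2}$$

An *exact step* on a working set $W$ replaces $\boldsymbol\alpha$ by $\boldsymbol\alpha+\mathbf z$, where $\mathbf z$ maximizes $D(\boldsymbol\alpha+\mathbf z)$ over the vectors of $Z$ supported on $W$. The increase of $D$, called the gain, equals $\|\mathbf z\|_H^2/2$. After the step, $\mathbf F$ is constant on $W$. For a pair, the gain is

$$g(i,j)=\frac{(F_i-F_j)^2}{2\,(2/C+\mu(i,j))},\qquad \mu(i,j)=K_{ii}+K_{jj}-2K_{ij}.\tag{3}$$

FGWSS takes $v_1=\arg\max_i|F_i|$ and $v_2=\arg\max_i g(v_1,i)$. Its difficulty at large $C$ is that the gap can be of order $C\|\mathbf F\|_2^2$ while the denominator of (3) stays of order one. Retained variables reduce that denominator.

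Choose Euclidean vectors $\psi_1,\dots,\psi_\ell$ with Gram matrix $H$. They are linearly independent, and nothing below depends on the choice. We abbreviate $S\cup\{i\}$ to $S+i$ and $S\setminus\{i\}$ to $S-i$. For nonempty $S$ and $i\notin S$, let $d(i,S)$ be the distance from $\psi_i$ to the affine hull of $\{\psi_j:j\in S\}$. Equivalently,

$$d(i,S)^2=\min\{\|\mathbf z\|_H^2:\ \mathbf z\in Z,\ \operatorname{supp}\mathbf z\subseteq S+i,\ z_i=1\}.\tag{4}$$

Suppose that $\mathbf F$ has the constant value $b$ on $S$. Then $\mathbf F^T\mathbf z=z_i(F_i-b)$ for every $\mathbf z\in Z$ supported on $S+i$. By (4), the exact step on $S+i$ gains

$$\frac{(F_i-b)^2}{2\,d(i,S)^2}.\tag{5}$$

When $S$ has one element, this is (3).

Fix an integer $m$ with $1\le m\le\ell-2$ and an exponent $p\in[2,\infty]$. Each index carries a visit count $N_i$ and a weight $\omega_i=N_i^{1/p}$, with $1/\infty=0$. Ties are broken arbitrarily, and arithmetic is exact.

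**Algorithm 1: SMO with a retained set**

1) Start $S$ with any one index. Add $\arg\max_{i\notin S}d(i,S)$ repeatedly until $|S|=m$.

2) From any point of $Z$, take an exact step on $S$ to obtain $\boldsymbol\alpha^0$. Set $k=0$ and $N_i=m+1$ for all $i$.

3) Obtain a working set $W$ and the next retained set from Algorithm 2.

4) Take an exact step on $W$ to obtain $\boldsymbol\alpha^{k+1}$. Increase $k$ by one and return to step 3).

**Algorithm 2: Selection using FG and exchange**

1) With $b$ the common value of $\mathbf F$ on $S$, choose $v_1=\arg\max_{i\notin S}|F_i-b|/\omega_i$. Put $T=S+v_1$.

2) Choose $v_2\notin T$ to maximize the gain of the exact step on $T+v_2$. Put $W=T+v_2$.

3) Choose $j=\arg\min_{i\in T}d(i,T-i)/\omega_i$. The next retained set is $T-j$.

4) Increase $N_i$ by one for every $i\in T$.

With $S$ empty, $b=0$, and unit weights, steps 1) and 2) of Algorithm 2 would be exactly FGWSS. For finite $p$, a frequently used index finds it harder both to enter and to stay.

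We write $S_k$, $T_k$, and $\omega_i^k$ for the sets and weights used in iteration $k$, and $G_k=G(\boldsymbol\alpha^k)$. With $1/p+1/p'=1$, define

$$\gamma_p=\min_{0\ne\mathbf z\in Z}\frac{\|\mathbf z\|_H^2}{\|\mathbf z\|_{p'}^2},\qquad
\kappa_{r,p}=\frac1{\gamma_p}\inf_A\|\boldsymbol\delta(A)\|_p^2.\tag{6}$$

Here $A$ ranges over affine subspaces of dimension at most $r$, and $\delta_i(A)=\operatorname{dist}(\psi_i,A)$. The algorithm needs neither $A$ nor these constants. For every real $b$, Hölder's inequality gives

$$G(\boldsymbol\alpha)=\max_{\mathbf z\in Z}\Big\{(\mathbf F-b\mathbf 1)^T\mathbf z-\tfrac12\|\mathbf z\|_H^2\Big\}\le\frac{\|\mathbf F-b\mathbf 1\|_p^2}{2\gamma_p}.\tag{7}$$

Let $\lambda_1\ge\dots\ge\lambda_{\ell-1}\ge1/C$ be the eigenvalues of the quadratic form $H$ on $Z$. Let $t_r$ be the sum of all but the $r$ largest eigenvalues of $K$. Principal component analysis of the $\psi_i$, followed by eigenvalue interlacing, gives

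$$\kappa_{r,2}=\frac{\sum_{j>r}\lambda_j}{\lambda_{\ell-1}}\le\ell+Ct_r.\tag{8}$$

The first theorem gives the counterparts of the two guarantees in [5]. Put $\Delta^2=2/C+\max_{i,j}\mu(i,j)$.

*Theorem 1:* For every $p\in[2,\infty]$ and $k\ge0$, we have $G_{k+1}\le(1-\gamma_\infty/\Delta^2)G_k$. In particular, $\boldsymbol\alpha^k\to\boldsymbol\alpha^*$. If $p=\infty$, each iteration gains at least as much as a maximum violating pair at the same point.

*Proof:* By the choice of $v_2$, the gain is at least that of $T+i$ for every $i$. It is therefore at least that of $S+i$ and that of $\{v_1,i\}$. Since $d(i,S)\le\Delta$, (5) and (7) show that the gain is at least

$$\frac{\|\mathbf F-b\mathbf 1\|_\infty^2}{2\Delta^2}\ge\frac{\gamma_\infty}{\Delta^2}G_k.$$

Convergence follows from (2). If $p=\infty$, then $F_{v_1}$ is a largest or a smallest component of $\mathbf F$, so some $\{v_1,i\}$ is a maximum violating pair. ∎

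The same calculation for MVP, with $b$ the midpoint of the range of $\mathbf F$, gives the factor $1-4\gamma_\infty/\Delta^2$. This is the rate of [6] for problem (1). The improvement comes from analyzing many iterations together, for which we need two lemmas.

*Lemma 1:* Let $A$ be an affine subspace of dimension at most $r$, and put $\delta_j=\delta_j(A)$. Every set $T$ of $m+1$ indices satisfies

$$\sum_{j\in T}\frac{\delta_j}{d(j,T-j)}\ge m-r.\tag{9}$$

*Proof:* Write $\psi_j=\mathbf a_j+\boldsymbol\eta_j$ with $\mathbf a_j\in A$ and $\|\boldsymbol\eta_j\|=\delta_j$. Consider

$$L=\Big\{\sum_{j\in T}z_j\psi_j:\ \sum_{j\in T}z_j=0,\ \sum_{j\in T}z_j\mathbf a_j=0\Big\}.$$

The conditions amount to at most $r+1$ linear equations, and the $\psi_j$ are independent. Hence $\dim L\ge m-r$.

Let $\mathbf n_j$ be $\psi_j$ minus its projection onto the affine hull of the other points of $T$. Put $\mathbf f_j=\mathbf n_j/\|\mathbf n_j\|^2$. Then $\|\mathbf f_j\|=1/d(j,T-j)$, and $\langle\mathbf f_j,\psi_j-\psi_i\rangle=1$ for all $i\in T-j$. For $\mathbf x=\sum z_i\psi_i\in L$, it follows that $\langle\mathbf f_j,\mathbf x\rangle=z_j$. Therefore

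$$\mathbf x=\sum_{j\in T}z_j\boldsymbol\eta_j=\sum_{j\in T}\langle\mathbf f_j,\mathbf x\rangle\boldsymbol\eta_j.$$

Take the inner product with $\mathbf x$, and sum over an orthonormal basis of $L$. With $P$ the orthogonal projector onto $L$, we obtain

$$\dim L=\sum_{j\in T}\langle P\mathbf f_j,P\boldsymbol\eta_j\rangle\le\sum_{j\in T}\frac{\delta_j}{d(j,T-j)}.\qquad∎$$

Let $V(S)$ be $(|S|-1)!$ times the volume of the simplex with vertices $\{\psi_i:i\in S\}$. Thus $V(\{i\})=1$ and

$$V(S+i)=V(S)\,d(i,S).\tag{10}$$

*Lemma 2:* Every set $S$ of $m$ indices satisfies $V(S)\le(4m)^{m/2}V(S_0)$.

*Proof:* The case $m=1$ is trivial. Otherwise, let $h_1\ge\dots\ge h_{m-1}>0$ be the successive maximal distances in step 1) of Algorithm 1. Then $V(S_0)=\prod_t h_t$. Move the origin to the first chosen point, and let $\mathbf u_1,\dots,\mathbf u_{m-2}$ be the Gram–Schmidt directions of the next $m-2$ chosen points.

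By the greedy choice, every point has component at most $h_t$ in absolute value along $\mathbf u_t$. Its component orthogonal to all these directions has norm at most $h_{m-1}$. Apply the linear map that divides these components by $h_1,\dots,h_{m-1}$, respectively. Every image has squared norm at most $m-1$. By Hadamard's inequality, the image of $S$ has $V\le(2\sqrt{m-1})^{m-1}$.

The $m-1$ largest singular values of the inverse map are $h_1,\dots,h_{m-1}$. The inverse therefore multiplies $(m-1)$-dimensional volumes by at most $V(S_0)$. ∎

*Theorem 2:* Let $0\le r<m\le\ell-2$ and $2\le p\le\infty$. For every $n\ge\max\{\ell,\ m\ln(4m)\}$, Algorithm 1 satisfies

$$G_n\le G_0\exp\left(-\Big(\frac{m-r}{m+1}\Big)^2\frac{n}{44\,\kappa_{r,p}}\right).\tag{11}$$

For $p=\infty$, the condition $n\ge\ell$ can be dropped.

*Proof:* Fix an affine subspace $A$ of dimension at most $r$, and put $\boldsymbol\delta=\boldsymbol\delta(A)$. For $0\le k<n$, define the weighted distances of the entering and the leaving index:

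$$a_k=\frac{d(v_1,S_k)}{\omega_{v_1}^k},\qquad
\theta_k=\min_{i\in T_k}\frac{d(i,T_k-i)}{\omega_i^k}.$$

We first express the gain through $a_k$. Every iteration increases $m+1$ counts, so the counts sum to $(m+1)(\ell+k)$ at the start of iteration $k$. Since $F_i=b$ on $S_k$, the choice of $v_1$ gives

$$\|\mathbf F-b\mathbf 1\|_p\le\frac{|F_{v_1}-b|}{\omega_{v_1}^k}\,\big[(m+1)(\ell+n)\big]^{1/p}.$$

The step gains at least as much as the exact step on $T_k$. By (5) and (7), $G_k-G_{k+1}\ge x_kG_k$, where

$$x_k=\frac{\gamma_p}{a_k^2\,[(m+1)(\ell+n)]^{2/p}}.\tag{12}$$

Consequently, $G_n\le G_0\exp(-\sum_{k<n}x_k)$.

Next we compare $a_k$ with $\theta_k$. Put $\Omega_k(S)=\prod_{i\in S}\omega_i^k$. Applying (10) to $T_k$ in two ways gives

$$a_k\frac{V(S_k)}{\Omega_k(S_k)}=\frac{V(T_k)}{\Omega_k(T_k)}=\theta_k\frac{V(S_{k+1})}{\Omega_k(S_{k+1})}.$$

Multiplying over $k$, we find

$$\prod_{k<n}\frac{a_k}{\theta_k}
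=\frac{V(S_n)}{V(S_0)}\cdot\frac{\Omega_0(S_0)}{\Omega_n(S_n)}\cdot\prod_{k<n}\frac{\Omega_{k+1}(S_{k+1})}{\Omega_k(S_{k+1})}.$$

Lemma 2 bounds the first factor. The weights start equal and never decrease, so the second factor is at most one and the third is at most $\prod_{i=1}^\ell\omega_i^n/\omega_i^0$. The ratios of final to initial counts have mean $1+n/\ell$. The arithmetic–geometric mean inequality therefore yields

$$\prod_{k<n}a_k\le(4m)^{m/2}\Big(1+\frac n\ell\Big)^{\ell/p}\prod_{k<n}\theta_k.\tag{13}$$

It remains to bound the $\theta_k$. Since $d(i,T_k-i)\ge\theta_k\omega_i^k$ for all $i\in T_k$, Lemma 1 gives

$$(m-r)\,\theta_k\le\sum_{i\in T_k}\frac{\delta_i}{\omega_i^k}.\tag{14}$$

Suppose that index $i$ belongs to $c_i$ of the sets $T_0,\dots,T_{n-1}$. On those occasions its count equals $m+1,\dots,m+c_i$, so

$$\sum_{k<n:\ i\in T_k}\frac1{\omega_i^k}\le\int_0^{c_i}t^{-1/p}\,dt=p'c_i^{1/p'}.$$

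Also, $\sum_i c_i=(m+1)n$. Summing (14) and applying Hölder's inequality, we obtain

$$\Big(\prod_{k<n}\theta_k\Big)^{1/n}\le\frac1n\sum_{k<n}\theta_k
\le\frac{p'\sum_i\delta_ic_i^{1/p'}}{n(m-r)}
\le\frac{m+1}{m-r}\cdot\frac{p'\|\boldsymbol\delta\|_p}{[(m+1)n]^{1/p}}.\tag{15}$$

Now (12), (13), and (15) give

$$\frac1n\sum_{k<n}x_k\ge\Big(\prod_{k<n}x_k\Big)^{1/n}
\ge\Big(\frac{m-r}{m+1}\Big)^2\frac{\gamma_p}{B\,\|\boldsymbol\delta\|_p^2},$$

where

$$B=(p')^2\,(4m)^{m/n}\left[\Big(1+\frac\ell n\Big)\Big(1+\frac n\ell\Big)^{\ell/n}\right]^{2/p}.$$

For $n\ge m\ln(4m)$, we have $(4m)^{m/n}\le e$. For $n\ge\ell$, each factor in the bracket is at most two, and for $p=\infty$ the bracket has exponent zero. Since $p'\le2\le p$, it follows that $B\le16e<44$. Taking the infimum over $A$ proves (11). ∎

*Corollary 1:* Let $p=2$, $m=2r+1\le\ell-2$, and $0<\epsilon<1$. Then $G_n\le\epsilon G_0$ whenever

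$$n\ge\max\big\{\ell,\ m\ln(4m),\ 176\,(\ell+Ct_r)\ln(1/\epsilon)\big\}.$$

*Proof:* Substitute (8) and $(m-r)/(m+1)=1/2$ into (11). ∎

*Remark 1:* The proof of Theorem 2 uses only that the working set contains $T_k$; the index $v_2$ serves to secure Theorem 1. Any further indices may thus be added to the step. In particular, one may keep a retained set for $p=2$ and another for $p=\infty$, and step on the union of their working sets. Both bounds then hold in one run, with at most four new columns per iteration.

## III. Complexity Study

We first count the work in Algorithm 1. Store the diagonal of $K$, the columns of the current working set $W$, and the inverse of

$$\begin{bmatrix}H_{WW}&\mathbf 1\\ \mathbf 1^T&0\end{bmatrix}.$$

Inserting or deleting an index updates this inverse in $O(m^2)$ operations. Its diagonal entry at $j\in W$ is $1/d(j,W-j)^2$, and the corresponding column gives the minimizer in (4) after scaling. If $\mathbf z$ is the minimizer for $d(v,S)$ and $j\in S$, the Pythagorean theorem gives

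$$d(i,S+v)^2=d(i,S)^2-\frac{\big((H\mathbf z)_i-(H\mathbf z)_j\big)^2}{d(v,S)^2}.$$

All distances can thus be updated in $O(\ell m)$ operations after an insertion or a deletion. To find $v_2$, take the exact step on $T$ and then maximize (5) with $T$ in place of $S$. An iteration therefore needs at most two new columns, $O(\ell m)$ operations, and $O(\ell m)$ storage. Initialization needs $m$ columns and $O(\ell m^2)$ operations, given the initial residual.

Corollary 1 is independent of $C$ when $K$ has rank at most $r$. It is also effective for the Gaussian kernel of width $\sigma$ on samples in $\mathbb R^\nu$ with $\|\mathbf x_i\|^2\le R\sigma^2$. Expand the factor $\exp(\mathbf x_i^T\mathbf x_j/\sigma^2)$ in its Taylor series. The terms of degree less than $J$ contribute rank at most $J^\nu$ to $K$. The remainder is positive semidefinite with trace at most $\ell R^J/J!$. For fixed $\nu$ and $R$, some $r=O(\ln^\nu(2+C))$, independent of $\ell$, therefore gives $Ct_r\le\ell$.

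The next result limits what any choice of working sets can achieve.

*Theorem 3:* There is an absolute constant $c_0$ with the following property. Let $\ell$ be even, let $2\le q\le\ell/2$, and suppose that $r=\lceil c_0q\ln(e\ell/q)\rceil\le\ell-2$. For any $C>0$ and any $\lambda_1\ge\dots\ge\lambda_{\ell-1}\ge1/C$, there is a problem (1) with these eigenvalues and $\mathbf y\in\{\pm1\}^\ell$ on which every sequence of exact steps from $\mathbf 0$, with working sets of size at most $q$, needs at least $\kappa_{r,2}/(32q)$ steps to reach $G\le G(\mathbf 0)/4$.

*Proof:* Choose $\mathbf y\in\{\pm1\}^\ell\cap Z$, and let $E=Z\cap\mathbf y^\perp$. Take a uniformly random orthonormal basis $\mathbf u_1,\dots,\mathbf u_{\ell-2}$ of $E$. Put $\lambda=\lambda_{\ell-1}$ and $\Lambda=\sum_{j>r}\lambda_j$. Define

$$H\mathbf u_j=\lambda_j\mathbf u_j,\qquad H\mathbf y=\lambda\mathbf y,\qquad H\mathbf 1=\mathbf 1/C.$$

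Then $K=H-I/C$ is positive semidefinite. For $1\le h\le\lfloor(\ell-2)/r\rfloor$, let $P_h$ be the orthogonal projector onto the span of $\mathbf u_{(h-1)r+1},\dots,\mathbf u_{hr}$.

We use the following consequence of the concentration of random projections [21] and the covering argument in [22, Lemma 5.1]. For a fixed subspace of $E$ of dimension at most $q$, a uniformly random rank-$r$ orthogonal projector $P$ in $E$ satisfies

$$\|P\mathbf x\|^2\ge\frac{r}{4(\ell-2)}\|\mathbf x\|^2\tag{16}$$

throughout that subspace, except with probability at most $2\cdot24^qe^{-cr}$. Here $c>0$ is an absolute constant.

Apply this to every $P_h$ and to the projection onto $E$ of every coordinate subspace of dimension $q$. There are at most $\ell(e\ell/q)^q$ cases. For large enough $c_0$, the union bound shows that some basis satisfies (16) in all of them. Fix that basis.

Let $\mathbf z\in Z$ have at most $q$ nonzero components. Then $(\mathbf y^T\mathbf z)^2\le q\|\mathbf z\|^2$, so its projection $\mathbf x$ onto $E$ has $\|\mathbf x\|^2\ge\|\mathbf z\|^2/2$. Since the eigenvalues are nonincreasing, $\sum_h r\lambda_{hr}\ge\Lambda$. Hence

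$$\|\mathbf z\|_H^2\ge\sum_h\lambda_{hr}\|P_h\mathbf x\|^2\ge\frac{\Lambda}{8\ell}\|\mathbf z\|^2\ge\frac{\Lambda}{8q\ell}(\mathbf y^T\mathbf z)^2.\tag{17}$$

The solution is $\boldsymbol\alpha^*=\mathbf y/\lambda$, and $\|\boldsymbol\alpha^*\|_H^2=\ell/\lambda$. Suppose that exact steps $\mathbf z_1,\dots,\mathbf z_n$ lead to $\boldsymbol\alpha$. Their total gain is at most $G(\mathbf 0)$, so $\sum_t\|\mathbf z_t\|_H^2\le\ell/\lambda$. By (17) and the Cauchy–Schwarz inequality,

$$(\mathbf y^T\boldsymbol\alpha)^2\le\frac{8nq\ell^2}{\Lambda\lambda}.$$

If $G(\boldsymbol\alpha)\le G(\mathbf 0)/4$, then $\|\boldsymbol\alpha-\boldsymbol\alpha^*\|_H\le\|\boldsymbol\alpha^*\|_H/2$. This implies $\mathbf y^T\boldsymbol\alpha=\langle\boldsymbol\alpha^*,\boldsymbol\alpha\rangle_H\ge\ell/(2\lambda)$. Comparing the two bounds gives $n\ge\Lambda/(32q\lambda)$. ∎

To compare Theorems 2 and 3, take $p=2$ and $m=2r+1$, and divide the iterations into groups of $m$. By Remark 1, the last step of each group may be taken on the union of the group's working sets. The group then acts as one exact step on at most $q=3m$ indices. Since $\kappa_{r,2}\ge\ell-1-r\ge\ell/2$, the gap falls by a factor of four within $O(\kappa_{r,2}/q+\ln q)$ such steps. Apart from constants and the additive logarithm, the bounds differ only in the rank $r$, which is of order $q$ here and of order $q\ln(e\ell/q)$ in Theorem 3.

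*Corollary 2:* For all sufficiently large even $\ell$ and all $C>0$, there is a problem (1) with labels $\pm1$, $\operatorname{tr}K=\ell$, and $\operatorname{rank}K=O(\ln\ell)$ with the following property. Starting from $\mathbf 0$, SMO with exact steps and any pair selection, including FGWSS, needs at least $C\ell/128$ iterations to divide the gap by four. Algorithm 1, with $p=2$ and a suitable $m=O(\ln\ell)$, needs $O(\ell)$ iterations.

*Proof:* Apply Theorem 3 with $q=2$. Set $\lambda_j=1/C+\ell/(2r)$ for $j\le2r$ and $\lambda_j=1/C$ otherwise. The constructed $K$ has rank $2r$ and trace $\ell$, and $\kappa_{r,2}\ge C\ell/2$. Since $t_{2r}=0$, Corollary 1 applies with $m=4r+1$. ∎

If affine combinations of iterates are also allowed, the dependence on the tail improves to a square root.

*Theorem 4:* Let $m=2r+1\le\ell-2$ and $m\ln(4m)\le\ell$. Suppose that a number $\rho\ge1+Ct_r/\ell$ is given. For $0<\epsilon\le1/2$, a point of $Z$ with $G\le\epsilon G(\mathbf 0)$ can be found deterministically using $O(\ell m)$ storage and

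$$O\big(\ell\sqrt\rho\,\ln(2\rho)\ln(1/\epsilon)\big)$$

kernel columns.

*Proof:* Put $\tau=\rho/C$, $s=1+1/\rho$, $J=\lceil\sqrt{3\rho}\rceil$, and $\eta=1/(8J^2)$. For $\boldsymbol\beta\in Z$, consider maximizing $D(\boldsymbol\alpha)-\frac\tau2\|\boldsymbol\alpha-\boldsymbol\beta\|^2$ over $Z$. This is problem (1) with $1/C$ replaced by $1/C+\tau$ and targets $\mathbf y+\tau\boldsymbol\beta$. By (8), it has $\kappa_{r,2}\le\ell+t_r/\tau\le2\ell$. Started at $\boldsymbol\beta$ with $p=2$, Algorithm 1 multiplies its gap by at most $\eta^2$ using $O(\ell\ln(2\rho))$ columns. Call the output $\mathcal P(\boldsymbol\beta)$.

Let $H_Z$ be the compression of $H$ to $Z$, and put $Q=\tau(H_Z+\tau I)^{-1}$. The operator $sQ$ is self-adjoint in the $H$ inner product, with spectrum in $[0,1]$. Write $\mathbf e=\boldsymbol\beta-\boldsymbol\alpha^*$. The exact maximizer of the regularized problem is $\boldsymbol\alpha^*+Q\mathbf e$. Thus $\mathcal P(\boldsymbol\beta)=\boldsymbol\alpha^*+Q\mathbf e+\boldsymbol\xi$, where

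$$\|\boldsymbol\xi\|_H\le\|\boldsymbol\xi\|_{H+\tau I}\le\eta\|(I-Q)\mathbf e\|_{H+\tau I}\le\eta\|\mathbf e\|_H.\tag{18}$$

Let $\mathcal T_j$ and $\mathcal U_j$ be the Chebyshev polynomials of the first and second kinds, and put $w_j=\mathcal T_j(s)$. From $\boldsymbol\beta_0$, compute $\boldsymbol\beta_1=\mathcal P(\boldsymbol\beta_0)$ and

$$w_{j+1}\boldsymbol\beta_{j+1}=2sw_j\mathcal P(\boldsymbol\beta_j)-w_{j-1}\boldsymbol\beta_{j-1},\qquad1\le j<J.$$

These are affine combinations, so their residuals require no further columns. Set $\mathbf u_j=w_j(\boldsymbol\beta_j-\boldsymbol\alpha^*)$. Solving the recurrence, and using (18) and $s\le2$, gives

$$\mathbf u_j=\mathcal T_j(sQ)\mathbf u_0+\sum_{i<j}\mathcal U_{j-1-i}(sQ)\boldsymbol\zeta_i,\qquad\|\boldsymbol\zeta_i\|_H\le4\eta\|\mathbf u_i\|_H.$$

On $[0,1]$, we have $|\mathcal T_j|\le1$ and $|\mathcal U_j|\le j+1$. Since $8\eta J^2=1$, induction shows that $\|\mathbf u_j\|_H\le2\|\mathbf u_0\|_H$ for $j\le J$. Convexity of $\mathcal T_J$ on $[1,\infty)$ gives $w_J\ge1+J^2/\rho\ge4$. Hence $G(\boldsymbol\beta_J)\le G(\boldsymbol\beta_0)/4$. Repeating this cycle $\lceil\log_4(1/\epsilon)\rceil$ times, starting from $\mathbf 0$, proves the claim. ∎

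Table I collects the bounds. For the randomized methods, $\kappa_{r,2}$ is formed from the eigenvalues of $H$ itself, since they treat the problem without the equality constraint.

**TABLE I.** Column accesses per unit of $\ln(1/\epsilon)$, omitting constants and start-up costs.

| Method | Deterministic | Column accesses | Requirement |
|---|---|---|---|
| MVP, FGWSS [5], [6] | Yes | $\Delta^2/\gamma_\infty$ | Pairs only |
| Determinantal sampling [9] | No | $\kappa_{r,2}$ | Expected block size $O(r)$ |
| Fixed random pivots [10] | No | $\kappa_{r,2}$ | $r$ times a logarithm many pivots, or $O(r)$ determinantal pivots |
| Accelerated blocks [11] | No | $\sqrt{\ell\kappa_{r,2}}$ times logarithms | Stores a transformed $\ell\times\ell$ matrix |
| Theorem 2 | Yes | $\kappa_{r,p}$ for the chosen $p\in[2,\infty]$ | $2r+1$ retained indices |
| Theorem 4 | Yes | $\ell\sqrt\rho\ln(2\rho)$ | Given $\rho\ge1+Ct_r/\ell$; $m\ln(4m)\le\ell$ |

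The following example shows that (11) can be smaller than all the earlier bounds in the table at once. Let $K_0$ be positive semidefinite of rank $r$, with its first two rows equal but not all rows equal. Put

$$K=K_0+\frac{\ell-1}{C}\operatorname{diag}(0,0,1,\dots,1).$$

Then $H=K_0+C^{-1}\operatorname{diag}(1,1,\ell,\dots,\ell)$. Taking $A$ to be the feature space of $K_0$ gives $\delta_i^2\le\ell/C$. The Cauchy–Schwarz inequality gives $1/\gamma_\infty\le2C+(\ell-2)C/\ell\le3C$. Hence

$$\kappa_{r,\infty}\le3\ell.$$

On the other hand, the vector $(1,-1,0,\dots,0)^T$ shows that $\lambda_{\ell-1}=1/C$ and $\gamma_\infty\le1/(2C)$. The vectors of $Z$ with $z_1=z_2=0$ show that $\lambda_{\ell-3}\ge\ell/C$. Therefore $\kappa_{r',2}\ge\ell(\ell-3-r')$ for every rank $r'$, and the same holds for the eigenvalues of $H$ itself.

For $r'\le\ell/2$, the unaccelerated randomized bounds are thus $\Omega(\ell^2)$, and the accelerated one is $\Omega(\ell^{3/2})$. The pair bound is at least $2C\Delta^2$, which is unbounded in $C$. Theorem 2 with $p=\infty$ gives $O(\ell)$.

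These comparisons concern proved bounds on column accesses, and we report no experiments. Our arithmetic cost per column is $O(\ell m)$, which can exceed that of [10] and [11] by a factor of order $m$.

## IV. Conclusion

We have extended FG selection with a retained set whose exchanges are weighted by visit counts. The convergence guarantee of [5] then becomes an explicit deterministic rate, governed by the distances of the samples from the best low-dimensional affine subspace. The rate matches determinantal sampling for $p=2$ and can be polynomially better than the randomized bounds for $p=\infty$. The lower bound shows that exact steps on pairs cannot achieve it. Whether the arithmetic can be reduced to $O(\ell)$ per column without randomization is left open.
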